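# Constraint Tightening for Nonlinear Stochastic Model Predictive Control under Unbounded State- and Input-Dependent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a predictive controller for nonlinear systems whose disturbances depend on the state and input and may be unbounded and heavy-tailed. We assume an incremental Lyapunov function with a global one-step moment bound, suitable terminal ingredients, and initial feasibility. The controller is then recursively feasible and satisfies the constraints in closed loop with a prescribed probability. If the moment bound is contractive, the origin is strictly feasible and locally stabilizable, and the disturbance vanishes there at least linearly, the closed loop is exponentially stable in $q$-th mean. The tube is optimized online with two additional scalar states. Its recursion is shown to be optimal, up to an explicit factor close to one, among the backoffs for a given time that use only the moment bounds and remain valid under replanning.

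**Keywords:** Predictive control, Chance constraints, Multiplicative noise, Nonlinear systems

## 1. Introduction

Stochastic model predictive control (SMPC) uses a probabilistic disturbance model to trade a small risk of constraint violation for a larger operating region. In many plants the size of the disturbance depends on the operating point, for example through random parameters or actuator noise. The constraint backoff should then depend on the planned trajectory.

Schlüter and Allgöwer (2019, Thm. 10) achieve this for nonlinear systems at nearly the cost of nominal MPC. They establish recursive feasibility, constraint satisfaction and practical stability. Their disturbances must be bounded, because all but the most recent one are treated in the worst case.

We replace boundedness by a bound on a single moment. The difficulty is that the plan reacts to past disturbances, so the tube size is correlated with the error it has to cover. Ordinary variance propagation can then fail with probability tending to one (Prop. 4). There are two main results.

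- **Closed-loop guarantees (Thm. 10, Cor. 11).** Under a global moment bound and a terminal condition, an initially feasible problem stays feasible almost surely. The constraints hold with probability at least $1-\varepsilon$ at each time, and for a long-run fraction at least $1-\varepsilon$ of almost every trajectory. For bounded disturbances, local assumptions suffice and the constraints hold almost surely. With the terminal design of Prop. 9, the ultimate bound is proportional to the disturbance level at the origin. Practical stability thus becomes exponential stability when that level is zero.
- **All valid backoffs (Thm. 6).** For a fixed time, a constant contraction rate and countably many disturbance levels, we determine exactly which functions of the past levels are valid backoffs under arbitrary replanning. Each is at least $(1-\varepsilon)^{1/q}$ times a tube generated by our recursion.

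### Related work

Tubes whose size follows the plan are used in robust MPC by Köhler et al. (2019), on which Schlüter and Allgöwer (2019) build. Sasfi et al. (2023) also optimize the initial center and size of the tube, and we adapt this feature.

For unbounded disturbances, feasibility is commonly preserved by letting the prediction start from the previous plan (Farina and Scattolini, 2016; Hewing et al., 2020). We do the same. Ravasio and Farina (2024) obtain closed-loop chance constraints and mean-square convergence for *linear* systems with unbounded multiplicative noise.

The closest nonlinear result is that of Köhler and Zeilinger (2024), who allow unbounded noise under a global contraction condition. Their receding-horizon scheme uses an offline tube that must cover every input sequence, so it cannot exploit a disturbance that is small along the plan. Adu et al. (2026) construct trajectory-dependent tubes for nonlinear systems with multiplicative sub-Gaussian noise, but for a finite input sequence fixed in advance.

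Reconditioning is another way to handle the dependence between plan and error. It has been developed for finite missions (Wang and Gros, 2021) and for linear systems with additive Gaussian noise (Bartos et al., 2025).

Treating risk as a decision variable goes back to Ono and Williams (2008), who divide it among constraints. We divide it among the disturbances that feed one tube. The failure of variance propagation reflects the iterated logarithm, as is familiar for self-normalized processes (de la Peña et al., 2004). Our necessity proof uses concave envelopes in the manner of Dubins and Savage (1965).

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, $|\cdot|_a$ for the $\ell_a$ norm, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. For $q=\infty$ the last is the essential supremum, and $c^{1/\infty}:=1$ for all $c\ge0$. The symbols $\mathbb P_t,\mathbb E_t$ condition on the history up to time $t$. The index $k|t$ marks a prediction for time $t+k$ made at time $t$. The class $\mathcal K_\infty$ consists of the increasing bijections of $\mathbb R_{\ge0}$. All maps and control rules are Borel measurable.

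## 2. Preliminaries

### 2.1 Problem setup

Consider
$$x(t+1)=f_w(x(t),u(t),d(t)),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, deterministic $x(0)$, and i.i.d. disturbances $d(t)$ of arbitrary support. Let $f$ be a nominal model with $f(0,0)=0$, and let $d_w(x,u)=f_w(x,u,d)-f(x,u)$.

As in Schlüter and Allgöwer (2019), there are finitely many state and input constraints and individual chance constraints (ICCs):
$$g_i(x(t),u(t))\le0,\tag{2}$$
$$\mathbb P_t[h_j(x(t+1),u(t+1))\le0]\ge p_j.\tag{3}$$
Here $p_j\in(0,1)$, and the set $\mathcal Z=\{g_i\le0\text{ for all }i\}$ is compact.

Unbounded disturbances in general rule out (2) and (3) holding almost surely. Given $\varepsilon\in(0,1)$, we therefore require that at each time they hold *jointly* with probability at least $1-\varepsilon$. Without ICCs, this is the usual closed-loop joint chance constraint.

### 2.2 Incremental stabilizability

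Fix exponents $1\le a\le q\le\infty$ with $a<\infty$. The exponent $q$ is the order of the available moment, and $q=\infty$ is the bounded case. The function $D$ below plays the role of the square root of an incremental Lyapunov function.

**Assumption 1.** There are $D:\mathbb R^n\times\mathcal Z\to\mathbb R_{\ge0}$ with $D(z,z,v)=0$, a feedback $\kappa:\mathbb R^n\times\mathcal Z\to\mathbb R^m$, and constants $\bar s>0$ and $c_\delta,c_i^{\rm R},c_j^{\rm P}\ge0$ with the following property. Writing $D=D(x,z,v)$ and $\kappa=\kappa(x,z,v)$, whenever $D\le\bar s$ we have
$$\|(x,\kappa)-(z,v)\|\le c_\delta D,\tag{4}$$
$$g_i(x,\kappa)\le g_i(z,v)+c_i^{\rm R}D,\qquad h_j(x,\kappa)\le h_j(z,v)+c_j^{\rm P}D.\tag{5}$$
If $q<\infty$, then (4) holds for all $x$.

### 2.3 Uncertainty description by moments

A cross-section of the tube is described by $\zeta=(z,v,s)\in\mathcal Z\times[0,\bar s]$. For $z^+=f(z,v)$ and any $v^+$ with $(z^+,v^+)\in\mathcal Z$, put
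$$D^+=D\big(f_w(x,\kappa(x,z,v),d),z^+,v^+\big).$$

**Assumption 2.** There are nonnegative functions $\rho,\sigma,\theta_j$ of $\zeta$ such that, for all such $\zeta,v^+$ and all $x$ with $D\le s$,
$$\|D^+\|_{L^q}\le\big|(\rho(\zeta)D,\ \sigma(\zeta))\big|_a,\tag{6}$$
$$\mathbb P[D^+\le\theta_j(\zeta)]\ge p_j.\tag{7}$$
If $q<\infty$, then (6) holds for all $x$.

Condition (7) is no restriction. By Markov's inequality, $\theta_j=(1-p_j)^{-1/q}|(\rho s,\sigma)|_a$ always satisfies it, and a known quantile may be used instead.

The stochastic contraction metrics of Köhler and Zeilinger (2024, Thm. 3) give (6) with $a=q=2$ and constant $\sigma$. State- and input-dependent disturbances are covered as follows.

**Proposition 3.** Suppose that $D$ is $c$-Lipschitz in its first argument and that, wherever (6) is required,
$$D(f(x,\kappa),z^+,v^+)\le\rho_0D,\qquad \|d_w(x,\kappa)\|_{L^q}\le\hat w(z,v)+LD.$$

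(a) Then (6) holds with $a=1$, $\rho=\rho_0+cL$ and $\sigma=c\hat w$.

(b) If also $D=\|x-z\|_P$ with $P\succ0$, $\mathbb E d_w=0$ and $2\le q<\infty$, then for every $\lambda>0$, (6) holds with $a=2$ and
$$\rho^2=\rho_0^2+(q-1)(1+\lambda)c^2L^2,\qquad \sigma^2=(q-1)(1+\lambda^{-1})c^2\hat w^2.$$

*Proof.* Part (a) is Minkowski's inequality.

For (b), let $e=f(x,\kappa)-z^+$, $\omega^q=\mathbb E\|d_w\|_P^q$ and $\varphi(\tau)=\mathbb E\|e+\tau d_w\|_P^q$. We use the known inequality
$$\varphi(1)^{2/q}\le\|e\|_P^2+(q-1)\omega^2$$
(cf. Rio, 2009) and recall its proof. The case $e=0$ is clear. Otherwise $\varphi>0$ by Jensen's inequality, $\varphi'(0)=0$, and Hölder's inequality gives $\varphi''\le q(q-1)\varphi^{1-2/q}\omega^2$. Hence
$$(\varphi^{2/q})''\le\tfrac2q\varphi^{2/q-1}\varphi''\le2(q-1)\omega^2,$$
and we integrate twice. It remains to insert $\|e\|_P\le\rho_0D$ and $\omega^2\le c^2[(1+\lambda)L^2D^2+(1+\lambda^{-1})\hat w^2]$. $\square$

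## 3. Stochastic Model Predictive Control Framework

Section 3.1 states the controller, and Section 3.2 explains its backoff. The terminal ingredients follow in Section 3.3. Both theorems are proved in Section 3.4.

### 3.1 Proposed MPC scheme

Define the exponent $\pi\in[a,\infty]$ by
$$\frac1\pi=\frac1a-\frac1q.\tag{8}$$
Choose a horizon $N\ge1$ and deterministic weights $r_t\in(0,1]$, with $r_t=r<1$ for $t\ge N$. Choose nonnegative costs $\ell,V_f$ and a factor $\gamma\ge1$. The exponential weighting by $\gamma$ is borrowed from Anderson and Moore (1969).

The controller stores three quantities:

- the error relative to the tube size, $y(t)$;
- the risk in use, $\mu(t)$;
- an index set $\mathcal J(t)$ of ICCs to be enforced now.

Initially $y(0)=\mu(0)=0$ and $\mathcal J(0)=\emptyset$. With $\zeta_{k|t}=(z_{k|t},v_{k|t},s_{k|t})$, the problem at time $t$ is
$$\min\ \sum_{k=0}^{N-1}\gamma^k\ell(\zeta_{k|t})+\gamma^NV_f(z_{N|t},s_{N|t})\tag{9a}$$
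subject to
$$D(x(t),z_{0|t},v_{0|t})\le y(t)s_{0|t},\qquad\mu_{0|t}=\mu(t),\tag{9b}$$
$$h_j\big(x(t),\kappa(x(t),z_{0|t},v_{0|t})\big)\le0\quad\text{for }j\in\mathcal J(t),\tag{9c}$$
$$z_{k+1|t}=f(z_{k|t},v_{k|t}),\tag{9d}$$
$$s_{k+1|t}=\big|\big(r_{t+k}^{-1/q}\rho(\zeta_{k|t})s_{k|t},\ w_{k|t}\big)\big|_\pi,\qquad b_{k|t}^{1/q}w_{k|t}\ge\sigma(\zeta_{k|t}),\tag{9e}$$
$$\mu_{k+1|t}=r_{t+k}\mu_{k|t}+b_{k|t}\le\varepsilon,\tag{9f}$$
$$g_i(z_{k|t},v_{k|t})+c_i^{\rm R}s_{k|t}\le0,\qquad s_{k|t}\le\bar s,\tag{9g}$$
$$h_j(z_{k+1|t},v_{k+1|t})+c_j^{\rm P}\theta_j(\zeta_{k|t})\le0,\qquad\theta_j(\zeta_{k|t})\le\bar s,\tag{9h}$$
$$(z_{N|t},s_{N|t})\in\mathcal X_f,\qquad v_{N|t}=k_f(z_{N|t}).\tag{9i}$$
Constraints (9d)–(9h) are imposed for $k=0,\dots,N-1$ and all $i,j$. The free variables are $z_{0|t}$, $v_{\cdot|t}$, and the nonnegative scalars $s_{0|t}$, $w_{\cdot|t}$, $b_{\cdot|t}$.

A feasible point is called a *plan*, and $J(t)$ is the cost of the selected plan. Minimizers exist if the problem is feasible, its data are continuous and $\mathcal X_f$ is closed. The closed loop is
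$$\begin{aligned}
u(t)&=\kappa(x(t),z_{0|t},v_{0|t}),\qquad \mu(t+1)=\mu_{1|t},\\
y(t+1)&=D(x(t+1),z_{1|t},v_{1|t})/s_{1|t},\\
\mathcal J(t+1)&=\{j: h_j(x(t+1),\kappa(x(t+1),z_{1|t},v_{1|t}))\le0\},
\end{aligned}\tag{10}$$
with $y(t+1)=0$ if $s_{1|t}=0$.

By (9b), the optimizer may move and rescale the tube as long as the relative error does not grow. This admits both the measured state, with $s_{0|t}=0$, and the previous prediction.

### 3.2 Chance constraints

The natural way to propagate (6) is
$$M_0=0,\qquad M_{k+1}=|(\rho M_k,\sigma_k)|_a,\tag{11}$$
followed by a backoff proportional to $M_k$. Under replanning this fails, whatever the constant of proportionality.

**Proposition 4.** Let $x^+=\rho x+ud$ with $x(0)=0$ and $\rho\in(0,1)$, where $d$ has mean zero and variance one. Let $M_t$ follow (11) with $a=2$ and $\sigma_t=|u(t)|$. For every $C>0$ there is a causal input with $|u|\le1$ such that $\mathbb P[|x(t)|>CM_t]\to1$.

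*Proof.* Apply $u(t)=\rho^{t+1}$ until the first time $\tau$ with $|x(\tau)|>CM_\tau$, and $u=0$ from then on. For $1\le t\le\tau$,
$$x(t)/M_t=t^{-1/2}\sum_{k<t}d(k).$$
By the law of the iterated logarithm, $\tau$ is almost surely finite. After $\tau$ the ratio is constant. $\square$

Recursion (9e) uses the exponent $\pi$ in place of $a$. This makes the drift of the relative error independent of the planned disturbance level.

**Lemma 5.** Let $D,y,s,\rho,\sigma,w,b\ge0$ be measurable with respect to a $\sigma$-algebra $\mathcal F$, with $D\le ys$ and $\sigma\le b^{1/q}w$. Let $r\in(0,1]$, and let $D^+\ge0$ have conditional $L^q$ norm at most $|(\rho D,\sigma)|_a$. Put
$$s^+=|(r^{-1/q}\rho s,w)|_\pi,\qquad y^+=D^+/s^+,$$
with $y^+=0$ if $s^+=0$. Then, almost surely, $D^+=y^+s^+$ and
$$\mathbb E[(y^+)^q\mid\mathcal F]\le ry^q+b\quad(q<\infty),\qquad y^+\le\max\{y,1\}\quad(q=\infty).\tag{12}$$

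*Proof.* The vector $(\rho D,\sigma)$ is bounded by the entrywise product of $(r^{-1/q}\rho s,w)$ and $(r^{1/q}y,b^{1/q})$. By (8) and Hölder's inequality,
$$|(\rho D,\sigma)|_a\le s^+\,|(r^{1/q}y,b^{1/q})|_q.$$
Thus $D^+=0$ almost surely where $s^+=0$. Elsewhere, divide by $s^+$. $\square$

We next show that no other construction from the same information can do substantially better. Fix $q<\infty$, a constant $\rho>0$, a time $t\ge1$ and a nonempty countable set $\Sigma\subset\mathbb R_{\ge0}$ of disturbance levels. Countability only serves to avoid questions of measurability.

An adapted process $(D_k,\sigma_k)$ in $\mathbb R_{\ge0}\times\Sigma$ is *admissible* if $D_0=0$ and
$$\mathbb E_k[D_{k+1}^q]\le|(\rho D_k,\sigma_k)|_a^q.$$
A backoff $T:\Sigma^t\to\mathbb R_{\ge0}$ is *safe* if every admissible process satisfies
$$\mathbb P[D_t>T(\sigma_0,\dots,\sigma_{t-1})]\le\varepsilon.$$
We do not require $T$ to be recursive, monotone or homogeneous.

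An *allocation* consists of functions $\varepsilon_k(\sigma_0,\dots,\sigma_k)\ge0$, $k<t$, such that $\varepsilon_k>0$ whenever $\sigma_k>0$, and $\bar\varepsilon:=\sum_{k<t}\varepsilon_k\le\varepsilon$ on $\Sigma^t$. Its tube is
$$S=\Big|\big(\rho^{t-1-k}\sigma_k\varepsilon_k^{-1/q}\big)_{k<t}\Big|_\pi,\tag{13}$$
where entries with $\sigma_k=0$ are zero. This is the size produced by (9e) from $s_0=0$ with $r_k=1$, $b_k=\varepsilon_k$ and the smallest admissible $w_k$.

**Theorem 6.** In this setting, $T$ is safe if and only if there is an allocation such that
$$T\ge(1-\varepsilon+\bar\varepsilon)^{1/q}\,S\quad\text{on }\Sigma^t.\tag{14}$$
In particular, every tube (13) is safe, and every safe backoff is at least $(1-\varepsilon)^{1/q}$ times such a tube.

The proof is given in Section 3.4. The theorem concerns one target time. In (9), the weight $r<1$ releases old risk, so that one recursion serves all times.

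The weights can also be matched to the initial plan. The freedom to replan then costs nothing along that plan.

**Proposition 7.** Let $q<\infty$, let $\rho,\sigma_0,\dots,\sigma_{N-1}$ be positive constants, and define $M_k$ by (11). For $1\le k\le N$, the smallest $T$ with $\mathbb P[D_k>T]\le\varepsilon$ for all admissible processes with these fixed levels is $\varepsilon^{-1/q}M_k$. Starting from $s_0=\mu_0=0$, recursion (9e)–(9f) attains all these values with
$$r_0=1,\quad b_0=\varepsilon,\qquad r_k=(\rho M_k/M_{k+1})^a,\quad b_k=(1-r_k)\varepsilon\quad(1\le k<N).$$

*Proof.* Take $w_k=\sigma_kb_k^{-1/q}$. Then $\mu_k=\varepsilon$ for $k\ge1$, and $s_1=\varepsilon^{-1/q}M_1$. For $k\ge1$ we have $\rho M_k=r_k^{1/a}M_{k+1}$ and $\sigma_k=(1-r_k)^{1/a}M_{k+1}$. By induction,
$$s_{k+1}=\varepsilon^{-1/q}M_{k+1}\,\big|(r_k^{1/\pi},(1-r_k)^{1/\pi})\big|_\pi=\varepsilon^{-1/q}M_{k+1}.$$
Lemma 5 gives $\mathbb E(D_k/s_k)^q\le\varepsilon$, so $T=s_k$ suffices by Markov's inequality.

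Conversely, let $\varepsilon'\in(\varepsilon,1)$ and $D_i=M_i$ for $i<k$. Let $D_k=(\varepsilon')^{-1/q}M_k$ with probability $\varepsilon'$, and $D_k=0$ otherwise. This process is admissible and forces $T\ge(\varepsilon')^{-1/q}M_k$. Now let $\varepsilon'\downarrow\varepsilon$. $\square$

### 3.3 Terminal ingredients

Put $b_f=(1-r)\varepsilon$ and $\beta=b_f^{-1/q}$.

**Assumption 8.** There are $\mathcal X_f\subset\mathbb R^n\times[0,\bar s]$, a controller $k_f$ and a constant $c_f\ge0$ with the following property. For every $(z,s)\in\mathcal X_f$, with
$$\zeta=(z,k_f(z),s),\qquad z^+=f(z,k_f(z)),\qquad s^+=|(r^{-1/q}\rho(\zeta)s,\beta\sigma(\zeta))|_\pi,$$
we have
$$g_i(z,k_f(z))+c_i^{\rm R}s\le0,\tag{15a}$$
$$h_j(z^+,k_f(z^+))+c_j^{\rm P}\theta_j(\zeta)\le0,\qquad\theta_j(\zeta)\le\bar s,\tag{15b}$$
$$(z^+,s^+)\in\mathcal X_f,\tag{15c}$$
$$\ell(\zeta)+\gamma V_f(z^+,s^+)\le V_f(z,s)+c_f.\tag{15d}$$

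These conditions are deterministic. The following design satisfies them.

**Proposition 9.** Let $\ell(\zeta)=\|\zeta\|_Q^2$ with $Q\succ0$, and let $g_i,h_j,\theta_j$ be continuous. Let $\rho<1$ be constant, and choose $r$ so that $\bar\rho=r^{-1/q}\rho<1$. Suppose that, for $z$ near zero and $s\in[0,\bar s]$,
$$\|k_f(z)\|\le L_f\|z\|,\qquad\|f(z,k_f(z))\|_{P_f}\le\rho_f\|z\|_{P_f},\qquad\sigma(z,k_f(z),s)\le\sigma_f+L_\sigma\|z\|_{P_f},$$
where $P_f\succ0$ and $\rho_f<1$. Put $\chi=(1-\bar\rho^\pi)^{1/\pi}$, with $\chi=1$ if $\pi=\infty$. Suppose that (9g) and (9h) hold strictly at zero nominal states and inputs for all $s\in[0,\beta\sigma_f/\chi]$.

Then Assumption 8 holds with some $\gamma>1$, $\nu>0$, $s_f\ge0$ and
$$\mathcal X_f=\{\|z\|_{P_f}\le\nu,\ 0\le s\le s_f\},\qquad V_f=C(s+K\|z\|_{P_f})^2,\qquad c_f=C'\sigma_f^2.$$
The constants $\gamma,K,C,C'$ do not depend on $\sigma_f$.

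*Proof.* Let $s_f=\beta(\sigma_f+L_\sigma\nu)/\chi$. On $\mathcal X_f$ we have $s^+\le|(\bar\rho s_f,\chi s_f)|_\pi=s_f$, which gives (15c). For small $\nu$, strictness and continuity give $s_f\le\bar s$, (15a) and (15b).

Choose $\lambda\in(\max\{\bar\rho,\rho_f\},1)$ and $K=1+\beta L_\sigma/(\lambda-\rho_f)$, and let $W=s+K\|z\|_{P_f}$. Since $|\cdot|_\pi\le|\cdot|_1$, we have $W^+\le\lambda W+\beta\sigma_f$. By convexity of the square,
$$(W^+)^2\le\lambda W^2+\beta^2\sigma_f^2/(1-\lambda).$$
Moreover, $\ell(z,k_f(z),s)\le c_\ell W^2$ for some $c_\ell>0$. Hence (15d) holds for any $\gamma\in(1,1/\lambda)$, with $C=c_\ell/(1-\gamma\lambda)$ and $C'=\gamma C\beta^2/(1-\lambda)$. $\square$

If $\sigma_f=0$ and $\theta_j(0)=0$, the strictness condition only asks for $g_i(0,0)<0$ and $h_j(0,0)<0$. The slope $L_\sigma$ need not be small.

### 3.4 Theoretical analysis

The following theorem is the main result.

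**Theorem 10.** Let Assumptions 1, 2 and 8 hold, and let (9) be feasible at $t=0$. Let the plans be selected by any causal rule, not necessarily optimally.

(i) Almost surely, (9) is feasible at all times.

(ii) All constraints (2) and (3) at time $t$ hold almost surely on the event $\{y(t)\le1\}$. If $q=\infty$, this event has probability one. If $q<\infty$, then for all $t$
$$\mathbb P[y(t)>1]\le\mathbb E\,y(t)^q\le\varepsilon,$$
and almost surely
$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbf 1\{y(t)>1\}\le\varepsilon.\tag{16}$$

(iii) Suppose also that $\gamma>1$ and $\ell(\zeta)\ge\alpha(\|\zeta\|)$ for some $\alpha\in\mathcal K_\infty$. Suppose that each plan for $t\ge1$ costs no more than the shifted previous plan, as minimizers do. Then
$$\|(x(t),u(t))\|_{L^q}\le(1+c_\delta\varepsilon^{1/q})\ \alpha^{-1}\!\Big(\gamma^{-t}J(0)+\frac{\gamma^Nc_f}{\gamma-1}\Big).\tag{17}$$

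*Proof of Theorem 10.* We show that the shifted plan is always available, and then control the relative error with Lemma 5.

I. *Candidate solution.* Suppose that a plan has been selected at time $t$ and, if $q=\infty$, that $y(t)\le1$. By (9g), (9i) and (15a), the pairs $(z_{0|t},v_{0|t})$ and $(z_{1|t},v_{1|t})$ lie in $\mathcal Z$. The plan is independent of $d(t)$, so (6) applies conditionally on the history. For $q=\infty$ this uses $D\le s_{0|t}$, which follows from (9b).

By (9b) and (9e), Lemma 5 applies. Almost surely,
$$D(x(t+1),z_{1|t},v_{1|t})=y(t+1)s_{1|t},$$
and $y(t+1)\le1$ if $q=\infty$.

Extend the plan by one stage with $b_{N|t}=b_f$, $w_{N|t}=\beta\sigma(\zeta_{N|t})$ and the controller $k_f$, and drop its first stage. We call the result the *shifted plan*.

II. *Recursive feasibility.* At time $t+1$, the shifted plan satisfies (9b) by Part I, and (9c) by the definition of $\mathcal J(t+1)$. Its first $N-1$ stages inherit (9d)–(9h), because the weights are indexed by absolute time.

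The last stage has weight $r_{t+N}=r$. It satisfies (9d) and (9e) by construction, and (9f) because $r\mu_{N|t}+b_f\le\varepsilon$. Conditions (15a)–(15c) give (9g)–(9i). Induction proves (i), and also that $y(t)\le1$ for all $t$ when $q=\infty$.

III. *Constraint satisfaction inside the tube.* On $\{y(t)\le1\}$ we have $D(x(t),z_{0|t},v_{0|t})\le s_{0|t}\le\bar s$. Thus (5) and (9g) give (2).

On the same event, (7) shows that
$$D(x(t+1),z_{1|t},v_{1|t})\le\theta_j(\zeta_{0|t})$$
with conditional probability at least $p_j$. When this inequality holds, (5) and (9h) give $j\in\mathcal J(t+1)$. Constraint (9c) at time $t+1$ then yields $h_j(x(t+1),u(t+1))\le0$ for the input actually applied. This proves (3).

IV. *Probability of leaving the tube.* Let $q<\infty$ and define
$$Z_t=y(t)^q+\varepsilon-\mu(t).$$
Then $Z_0=\varepsilon$, and $Z_t\ge y(t)^q$ by (9f). The decision $b_{0|t}$ cancels between (12) and (9f), leaving
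$$\mathbb E_tZ_{t+1}\le r_tZ_t+(1-r_t)\varepsilon.\tag{18}$$
Since $r_t$ is deterministic, $\mathbb EZ_t\le\varepsilon$ for all $t$. Markov's inequality gives the probability bound in (ii).

V. *Frequency of violations.* Fix $\eta\in(1/2,1)$. For $t\ge N$, Jensen's inequality, (18) and subadditivity of the $\eta$-th power give
$$\mathbb E_tZ_{t+1}^\eta\le r^\eta Z_t^\eta+b_f^\eta.$$
By Part IV, the martingale differences $\Delta_{t+1}=Z_{t+1}^\eta-\mathbb E_tZ_{t+1}^\eta$ are bounded in $L^{1/\eta}$.

Chow's strong law states that martingale differences with $\sum_t t^{-p}\mathbb E|\Delta_t|^p<\infty$ for some $p\in[1,2]$ satisfy $\sum_{t\le\tau}\Delta_t=o(\tau)$ almost surely (Hall and Heyde, 1980, Thm. 2.18). We apply it with $p=1/\eta$ and sum over $t$ to obtain
$$(1-r^\eta)\sum_{t=N+1}^{\tau}Z_t^\eta\le Z_N^\eta+\tau b_f^\eta+o(\tau).$$
Since $\mathbf 1\{y(t)>1\}\le Z_t^\eta$, the limit superior in (16) is at most $b_f^\eta/(1-r^\eta)$. Letting $\eta\uparrow1$ along a sequence gives $b_f/(1-r)=\varepsilon$.

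VI. *Stability.* Comparing with the shifted plan and using (15d),
$$\gamma J(t+1)\le J(t)-\ell(\zeta_{0|t})+\gamma^Nc_f.\tag{19}$$
Hence, almost surely,
$$\alpha(\|\zeta_{0|t}\|)\le J(t)\le\gamma^{-t}J(0)+\gamma^Nc_f/(\gamma-1),$$
and the right side is deterministic. By (4) and (9b),
$$\|(x(t),u(t))\|\le(1+c_\delta y(t))\,\|\zeta_{0|t}\|.$$
Finally, $\|y(t)\|_{L^q}\le\varepsilon^{1/q}$ by (ii), which proves (17). $\square$

**Corollary 11.** Let Assumptions 1 and 2 and the hypotheses of Proposition 9 hold. Use its terminal ingredients, the weights $r_t\equiv r$, and optimal plans. Then (9) is initially feasible in a neighborhood of the origin, and every feasible $x(0)$ satisfies
$$\|(x(t),u(t))\|_{L^q}\le C_1\gamma^{-t/2}\|x(0)\|+C_2\sigma_f,$$
where $C_2$ does not depend on $\sigma_f$. If $\sigma_f=0$, the origin is exponentially stable in $q$-th mean on the whole feasible set, and $x(t)\to0$ exponentially fast almost surely.

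*Proof.* If $\|x(0)\|_{P_f}\le\nu$, the terminal policy started at $(x(0),0)$ is a plan. By (15d), its cost is at most $V_f(x(0),0)+N\gamma^Nc_f$. On the rest of the feasible set, $J(0)$ is bounded and $\|x(0)\|$ is bounded away from zero. Thus $J(0)\le C_0\|x(0)\|^2+N\gamma^Nc_f$ throughout, for some $C_0$. Insert this into (17) with $\alpha(c)=\lambda_{\min}(Q)c^2$.

If $\sigma_f=0$ and $q<\infty$, then $\sum_t\mathbb E(\lambda^t\|x(t)\|)^q<\infty$ for $1<\lambda<\sqrt\gamma$. Hence $\lambda^tx(t)\to0$ almost surely. For $q=\infty$ this is immediate. $\square$

*Proof of Theorem 6.*

I. *Sufficiency.* Apply Lemma 5 repeatedly with $r=1$, $b=\varepsilon_k$ and $w=\sigma_k\varepsilon_k^{-1/q}$ (zero if $\sigma_k=0$), starting from $s_0=y_0=0$. Then $s_t=S$ and $D_t=y_tS$ almost surely. The nonnegative variable $Z=y_t^q+\varepsilon-\bar\varepsilon$ has mean at most $\varepsilon$. By (14), $D_t>T$ implies $Z>1$, and Markov's inequality shows that $T$ is safe.

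II. *Worst-case violation probability.* Now let $T$ be safe. We work with $X=D^q$ and put
$$\Phi_\sigma(X)=(\rho^aX^{a/q}+\sigma^a)^{q/a}.$$
Since $a\le q$, this is a concave increasing bijection from $[0,\infty)$ onto $[\sigma^q,\infty)$.

For $U:[0,\infty)\to[0,1]$, let $\widehat U(X)$ be the supremum of $\mathbb EU(X')$ over all $X'\ge0$ with mean $X$ and at most two values. In one dimension this is the least concave majorant of $U$ (Rockafellar, 1970, Cor. 17.1.5). Being concave and nonnegative on $[0,\infty)$, it is nondecreasing.

For histories $\xi\in\Sigma^k$, define backward in $k$
$$U_t(\xi;X)=\mathbf 1\{X>T(\xi)^q\},\qquad U_k(\xi;X)=\sup_{\sigma\in\Sigma}\widehat U_{k+1}\big((\xi,\sigma);\Phi_\sigma(X)\big).$$
By backward induction, $U_k(\xi;X)$ is approached by the violation probabilities of admissible continuations from $D_k^q=X$ with two-valued transitions. Safety therefore gives $U_0(0)\le\varepsilon$.

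Also, $U_k(\xi;X)=1$ for all large $X$. To see this, fix any continuation of $\xi$ and use the deterministic transitions $X\mapsto\Phi_\sigma(X)\ge\rho^qX$.

III. *Construction of the allocation.* We choose the $\varepsilon_k$ forward in time. Let $s_0=0$, $s_{k+1}=|(\rho s_k,\sigma_k\varepsilon_k^{-1/q})|_\pi$ and $A_k=\varepsilon-\sum_{i<k}\varepsilon_i$. We maintain
$$A_k\ge0,\qquad U_k(\xi;X)\le A_k+X/s_k^q\quad\text{for all }X\ge0,\tag{20}$$
with the conventions $0/0=0$ and $X/0=\infty$ for $X>0$. By Part II, (20) holds for $k=0$.

Suppose that (20) holds at $\xi$. Fix $\sigma\in\Sigma$ and let $G=\widehat U_{k+1}((\xi,\sigma);\cdot)$. Then
$$G(\Phi_\sigma(X))\le A_k+X/s_k^q.$$
If $\sigma=0$, this already gives (20) at $k+1$ with $\varepsilon_k=0$.

If $\sigma>0$, monotonicity of $G$ gives $G\le A_k+H$ on $[0,\infty)$, where
$$H(X')=\Phi_\sigma^{-1}(\max\{X',\sigma^q\})/s_k^q.$$
The function $H$ is convex, possibly with infinite values, and $G$ is concave. Both are finite near $\sigma^q/2$. Hence an affine function lies between $G$ and $A_k+H$ (Rockafellar, 1970, Thm. 31.1). That is, for some real $b,B$,
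$$G(X')\le A_k-b+BX'\le A_k+H(X')\quad\text{for all }X'\ge0.\tag{21}$$

Setting $X'=0$ gives $0\le b\le A_k$. Since $G=1>A_k$ for large $X'$, we have $B>0$. Setting $X'=\Phi_\sigma(s_k^qy^q)$ in the right inequality of (21) gives
$$|(\rho s_ky,\sigma)|_a\le B^{-1/q}\,|(y,b^{1/q})|_q\quad\text{for all }y\ge0.$$
Taking $y=0$ shows that $b>0$.

Hölder's inequality is sharp: for $c\in\mathbb R^2_{\ge0}$, the supremum of $|(c_1e_1,c_2e_2)|_a/|e|_q$ over nonzero $e\ge0$ equals $|c|_\pi$. The directions $e=(y,b^{1/q})$ are dense among the nonnegative directions. Therefore
$$B^{-1/q}\ge|(\rho s_k,\sigma b^{-1/q})|_\pi.$$
Define $\varepsilon_k(\xi,\sigma)=b$. Then $B\le s_{k+1}^{-q}$, and the left inequality of (21) yields (20) at $k+1$.

IV. *Conclusion.* At $k=t$, (20) reads
$$\mathbf 1\{X>T^q\}\le\varepsilon-\bar\varepsilon+X/S^q.$$
If $S>0$, letting $X\downarrow T^q$ gives (14). If $S=0$, (14) is trivial. $\square$

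### 3.5 Discussion

**Remark 12.** Problem (9) has the size of a nominal MPC problem with the extra states $s,\mu$, the extra inputs $w,b$, and a free initial condition. No sampling is needed. Fixing $b_{k|t}=(1-r_{t+k})\varepsilon$ removes $\mu$ and $b$ as well. Parts (i) and (ii) of Theorem 10 hold for any objective.

**Remark 13.** Consider the setting of Schlüter and Allgöwer (2019), in their notation. Suppose that $D=\sqrt{V_\delta}$ is $\sqrt{c_{\delta,u}}$-Lipschitz in $x$, as it is for quadratic $V_\delta$. Assumption 2 then holds with
$$a=1,\qquad q=\infty,\qquad\sigma=\tilde w^1_\delta,\qquad\theta_j=\rho s+\tilde w_\delta^{p_j}.$$
Here $\pi=1$, and (9e) is their robust tube $s^+=\rho s+w$. Theorem 10 gives recursive feasibility and (2)–(3) almost surely, without their monotonicity conditions on $\tilde w_\delta$.

Their nominal cost corresponds to $\gamma=1$ and $c_f=0$. With it, (19) gives $(z_{0|t},v_{0|t})\to0$, and hence $\limsup_t\|x(t)\|\le c_\delta\bar s$. Their ICC tightening restricts only future predicted inputs. For input-dependent $h_j$, it is (9c) that carries the guarantee over to the re-optimized input.

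Our scheme asks for more in two respects. It evaluates $D$ and $\kappa$ online. Also, (15) corresponds to their terminal assumption at $w=0$, which they require only when the disturbance bound has infimum zero.

**Remark 14.** A finite $q$ can help even for bounded disturbances. Let $D=\|x-z\|$ contract globally at rate $\rho$, and let $d_w$ have mean zero with $\|d_w\|\le\hat w$. For $\varepsilon\le1/\mathrm e$, take $q=2\ln(1/\varepsilon)$ and $r=\rho^2$. Proposition 3(b), with $L=0$ and $\lambda\to\infty$, gives a stationary tube size of at most
$$\hat w\sqrt{2\mathrm e\ln(1/\varepsilon)/(1-\rho^2)}.$$
The robust size is $\hat w/(1-\rho)$. Accepting the risk $\varepsilon$ thus reduces the backoff by an unbounded factor as $\rho\to1$.

**Remark 15.** For unbounded disturbances, local stabilizability cannot suffice. The system $x^+=2x+\tanh u+d$ with Gaussian $d$ is locally incrementally stabilizable. Under any controller, its conditional probability of diverging is bounded away from zero, so it diverges almost surely by Lévy's zero-one law.

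Outside the tube, input constraints are guaranteed only if $\kappa$ respects them, as $\kappa=v$ does. Theorem 6 is a worst-case statement about the information in (6). A known distribution, or a backoff that also uses measured errors, may allow smaller values.

## 4. Numerical Example

Consider the open-loop unstable system with actuator noise
$$x^+=x+\tfrac12\sin x+(1+0.1\,d)\,u,$$
where $d$ has any distribution with mean zero and variance one. The constraints are $-0.1\le x\le10$ and $|u|\le5$, with $\varepsilon=0.05$ and no ICCs. All bounds below are obtained analytically.

Take $e=x-z$, $D=|e|$ and $\kappa=v-e$. Assumption 1 holds with $c_\delta=\sqrt2$, $c_i^{\rm R}=1$ and $\bar s=5$. Moreover,
$$\mathbb E(e^+)^2\le0.25e^2+0.01(v-e)^2\le0.36e^2+0.011v^2.$$
Thus $a=q=2$, $\pi=\infty$, $\rho=0.6$ and $\sigma^2=0.011v^2$. With $r_t\equiv9/16$, the terminal tube recursion satisfies $s^+\le\max\{0.8s,\,0.71|v|\}$.

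Choose
$$k_f(z)=-0.2z-\tfrac12\sin z,\qquad\mathcal X_f=\{-0.06\le z\le5,\ 0\le s\le0.625|z|\}.$$
Then $z^+=0.8z$ and $|k_f(z)|\le0.7|z|$. Hence $s^+\le0.5|z|=0.625|z^+|$, so $\mathcal X_f$ is invariant. The tightened constraints hold on $\mathcal X_f$, because
$$z-s\ge-0.0975,\qquad z+s\le8.125,\qquad|k_f(z)|+s\le4.625.$$

Let $\ell=\|\zeta\|^2$, $V_f=10z^2$ and $\gamma=1.25$. Since $\ell\le2z^2$ on $\mathcal X_f$, (15d) holds with $c_f=0$. For every horizon and every $x(0)\in[-0.06,5]$, Theorem 10 gives recursive feasibility and constraint satisfaction with probability at least $0.95$ at each time. With optimal plans,
$$\mathbb E[x(t)^2+u(t)^2]\le18\cdot0.8^t\,x(0)^2.$$

For unbounded $d$, the scheme of Schlüter and Allgöwer (2019) does not apply. Consider instead an offline second-moment tube that covers all inputs $|v|\le\bar v$. Its radius is at least $0.1\bar v/\sqrt{0.05}$, so the origin satisfies the tightened constraints only if $\bar v<0.224$. Since $\frac12\sin z>0.23$ on $[0.5,2.6]$, such inputs leave $[0.5,\infty)$ invariant for the nominal system. That design cannot steer the nominal state to the origin from any $x(0)\ge0.5$, whereas the online tube handles initial states up to $5$.

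## 5. Conclusion

Under a global one-step moment bound and a terminal condition, online tube optimization in nonlinear SMPC extends to unbounded state- and input-dependent disturbances. Recursive feasibility and closed-loop probabilistic constraints are obtained by propagating the tube with the exponent $\pi$ given by $1/\pi=1/a-1/q$. In the setting of Theorem 6, this recursion accounts for every safe backoff up to the factor $(1-\varepsilon)^{1/q}$. With the terminal design of Proposition 9, a disturbance that vanishes at the origin leads to exponential stability on the whole feasible set.
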